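# HOMOGENIZATION OF STATE-CONSTRAINED CONTROL PROBLEMS THROUGH THE AUXILIARY VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic optimal control problems whose state constraint oscillates at a small scale $\varepsilon$. The epigraph of the value function is known to be the zero sublevel set of an auxiliary value function, which solves a Hamilton-Jacobi equation with an obstacle. We prove that this auxiliary function has a limit as $\varepsilon\to0$ for every closed constraint set, without controllability. We assume that the fast variable lies in a compact set, that its dynamics does not involve the slow variable, and that its unconstrained trajectories are stable with respect to the initial point, uniformly in time. The limit is the value of an explicit control problem. The constrained value itself may diverge, but it converges almost everywhere at all but countably many levels of the constraint. When the fast variable can move in every direction of the torus $\mathbb T^N$ and the obstacle has $k$ bounded derivatives in this variable, we obtain the rate $\varepsilon^{k/(2k+N-1)}$. The rate becomes $\varepsilon^{k/(k+N-1)}$ if only the final cost depends on the slow variable. For $N\ge2$, both rates are optimal over bounded sets of data.

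**Mathematics Subject Classification.** 35B27, 49L25, 49J15, 93C70.

**Keywords and phrases.** State constraints, homogenization, singular perturbations, Hamilton-Jacobi equations, obstacle problems, rate of convergence.

## 1. Introduction

We are concerned with optimal control problems in which the state constraint has a fine microstructure. Given a horizon $T>0$ and a scale $\varepsilon>0$, let a slow variable in $\mathbb R^d$ and a fast variable in $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ obey

$$\dot{\mathbf x}=f(\mathbf x,\mathbf y,\alpha),\qquad \varepsilon\,\dot{\mathbf y}=F(\mathbf y,\alpha)\qquad\text{a.e. in }(t,T),\tag{1.1a}$$

$$(\mathbf x(t),\mathbf y(t))=(x,y).\tag{1.1b}$$

The control $\alpha$ takes values in a compact set $\mathcal A$, and its cost is $\mathcal C(\alpha):=\int_t^T\ell(\mathbf x,\mathbf y,\alpha)\,d\theta+\varphi(\mathbf x(T))$ (the assumptions are listed in Sect. 2). For a closed set $\mathcal K=\{g\le0\}$, with $g$ Lipschitz continuous, the value function is

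$$\vartheta^\varepsilon(t,x,y):=\inf\big\{\mathcal C(\alpha)\ \big|\ (\mathbf x(\theta),\mathbf y(\theta))\in\mathcal K\ \ \forall\theta\in[t,T]\big\}.\tag{1.2}$$

The model case is $N=d$, $f=F$, $y=x/\varepsilon$. It describes a vehicle moving through a periodic array of obstacles.

Without constraint, the limit $\varepsilon\to0$ is classically derived from an ergodic property of the fast system, which usually comes from controllability or dissipativity [3, 6]. Quincampoix and Renault [15] showed that a nonexpansivity condition suffices for the long-run average cost to have a limit. This limit may depend on the initial state. See [16] for averaging under such a condition.

With a constraint, the standard results concern coercive Hamiltonians on connected periodic domains with regular boundary [2, 14]. For convex Hamiltonians and $C^1$ domains, Han, Jing, Mitake and Tran [11] obtained the rate $O(\varepsilon)$, with a constant depending on the boundary. The effective Hamiltonian may be unstable under Hausdorff perturbations of the domain [12]. The method of [15] does not apply directly to (1.2), since a trajectory close to an admissible one need not be admissible. In fact, we shall see that $\vartheta^\varepsilon$ may have no limit even when the velocities fill the unit ball.

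For fixed $\varepsilon$, Altarovici, Bokanowski and Zidani [1] removed all controllability assumptions from the characterization of (1.2). They proved that its epigraph is $\{w^\varepsilon\le0\}$, where

$$w^\varepsilon(t,x,y,z):=\inf_\alpha\ \big(\mathcal C(\alpha)-z\big)\vee\max_{\theta\in[t,T]}g(\mathbf x(\theta),\mathbf y(\theta))\tag{1.3}$$

and $a\vee b=\max(a,b)$. They also proved that $w^\varepsilon$ is the unique continuous viscosity solution of

$$\min\Big(-\partial_tu+\max_{a\in\mathcal A}\big(-f\cdot\nabla_xu-\varepsilon^{-1}F\cdot\nabla_yu+\ell\,\partial_zu\big),\ u-g\Big)=0,\tag{1.4a}$$

$$u(T,x,y,z)=(\varphi(x)-z)\vee g(x,y).\tag{1.4b}$$

We ask whether the auxiliary function also removes the need for controllability in the limit $\varepsilon\to0$, and how fast it converges.

Our first result (Thm. 3.1) is that $w^\varepsilon$ converges locally uniformly for $t<T$, whatever the set $\mathcal K$, under a stability assumption on the *unconstrained* fast system. This covers periodic and quasi-periodic obstacles for any state-independent dynamics. It also covers periodic obstacles for a boat in a shear current of any strength, and for a Dubins car with turning radius of order $\varepsilon$. In general no effective Hamiltonian describes the limit. We represent it by finite sequences of stationary regimes joined by instantaneous passages.

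Our second result (Thm. 4.1) gives the optimal rate when the fast variable can move in every direction. No condition is put on the sublevel sets of $g$. In the model case, with $\ell$ and $g$ depending on the position only through $x/\varepsilon$, the rate is

$$\varepsilon^{k/(k+d-1)}\qquad\text{for } g\in W^{k,\infty}(\mathbb T^d).$$

For a Lipschitz obstacle it is $\varepsilon^{1/d}$, so no positive exponent is valid in all dimensions. This contrasts with the opposite obstacle problem, which corresponds to optimal stopping. There, Sato and Ye [17] obtained the rate $O(\varepsilon)$ for Lipschitz obstacles and convex coercive Hamiltonians.

Problems with a maximum cost were homogenized by Alvarez and Barron [4], in a controllable setting where the limit does not depend on the fast variable. Our convergence proof combines the shadowing idea of [15] with invariant measures, used for singular perturbations in [5]. The passages are close in spirit to the controlled chains of [9]. For the rate, we use the curve-cutting argument of Burago [8] and Tran and Yu [18], the time splitting of Han and Jang [10], and Yomdin's method of semialgebraic approximation [20].

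Section 2 contains the assumptions and a rescaled form of (1.3). Convergence is proved in Section 3 and the rates in Section 4. Section 5 gives examples, including those which prove optimality. A geometric lemma is deferred to the appendix.

## 2. Problem formulation

### 2.1. The fast system and the assumptions

We make the following assumptions, with fixed constants $L$ and $M$.

**(A1)** $F:\mathbb T^N\times\mathcal A\to\mathbb R^N$ is continuous and $L$-Lipschitz in $y$. The fast variable lies in a non-empty closed set $Y\subset\mathbb T^N$ which no trajectory of $\dot{\mathbf y}=F(\mathbf y,\alpha)$ leaves.

**(A2)** $\hat f:=(f,\ell):\mathbb R^d\times\mathbb T^N\times\mathcal A\to\mathbb R^{d+1}$ is continuous, bounded by $M$ and $L$-Lipschitz in $(x,y)$. The functions $\varphi(x)$ and $g(x,y)$ are $L$-Lipschitz.

We use relaxed controls, that is, measurable maps with values in the probability measures on $\mathcal A$ [19]. This does not change $w^\varepsilon$, and the infimum in (1.3) is then attained. It does not change $\vartheta^\varepsilon$ either if the sets $(F,\hat f)(x,y,\mathcal A)$ are convex, as in [1].

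A *process* is a pair $\omega=(\mathbf y_\omega,\alpha)$ solving $\dot{\mathbf y}=F(\mathbf y,\alpha)$ in $Y$ for all fast times $r\ge0$. An *arc* is its restriction to a compact interval. We write $\hat f(x,\omega(r))$ for $\hat f(x,\mathbf y_\omega(r),\alpha(r))$. With the weak topology on controls, the set $\Omega$ of processes is compact and metrizable. The shifts $\sigma_r\omega:=\omega(r+\cdot)$ form a continuous semiflow on it.

Two processes $\omega,\omega'$ are *$\delta$-close* if, for all $r\ge0$ and $x\in\mathbb R^d$,

$$|\mathbf y_{\omega'}(r)-\mathbf y_\omega(r)|\le\delta,\qquad\Big|\int_0^r\big(\hat f(x,\omega')-\hat f(x,\omega)\big)\Big|\le\delta(1+r).\tag{2.1}$$

The stability assumption does not involve $\mathcal K$ or $g$.

**(A3)** For every $\delta>0$ there is $\eta(\delta)>0$ with the following property. If $\omega\in\Omega$, $y'\in Y$ and $|y'-\mathbf y_\omega(0)|\le\eta(\delta)$, then some process starting at $y'$ is $\delta$-close to $\omega$.

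It clearly holds if two trajectories driven by the same control never move apart. Here is another sufficient condition.

**Lemma 2.1.** *Assume* **(A1)**–**(A2)** *with $Y=\mathbb T^N=\mathbb T^{N_1}\times\mathbb T^{N_2}$, where $N_1,N_2\ge0$. Suppose that $F=(F^1,F^2)$ depends only on $(y^2,a)$, and that $\operatorname{co}F^2(y^2,\mathcal A)$ contains a fixed ball $\bar B(0,\rho)$ of $\mathbb R^{N_2}$, $\rho>0$. Then* **(A3)** *holds.*

*Proof.* Let $|y'-\mathbf y_\omega(0)|\le\eta$. Starting from $y'$, steer the second component to $\mathbf y^2_\omega(0)$ in a time $r_0\le\eta/\rho$. Then apply the control of $\omega$ with delay $r_0$. For $r\ge r_0$ the new trajectory is $\mathbf y_\omega(r-r_0)+v$, where $v$ is constant and $|v|\le C\eta$. Hence (2.1) holds with $\delta=C\eta$. □

The case $N_2=0$ is that of an arbitrary dynamics $F(a)$. Quasi-periodic obstacles correspond to $f=f(a)$, $F=Bf$ and $y=Bx/\varepsilon$, for an $N\times d$ matrix $B$. For a shear current, $y^2$ is the coordinate across the stream. For the Dubins car, it is the heading.

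### 2.2. A rescaled form of the auxiliary problem

Let $\mathcal B$ be the set of measurable maps $b:[0,1]\times\mathbb R^d\to\mathbb R^{d+1}$ which are bounded by $M$ and $L$-Lipschitz in $x$. We set

$$\|b-b'\|_*:=\sup_{s,x}\frac1{1+|x|}\Big|\int_0^s(b-b')(u,x)\,du\Big|.$$

The primitives $\int_0^sb(u,x)\,du$ are uniformly bounded and equi-Lipschitz. Thus convergence for $\|\cdot\|_*$ amounts to their pointwise convergence. By weak-$*$ compactness, applied at each rational $x$, every sequence in $\mathcal B$ has a subsequence converging in $\mathcal B$.

For non-empty compact sets $Z,Z'\subset[0,1]\times Y$, put $e(Z',Z):=\max_{Z'}\operatorname{dist}(\cdot,Z)$. Given $(t,x,z)$ and $b\in\mathcal B$, let $(\xi,\lambda)$ solve

$$(\dot\xi,\dot\lambda)(s)=(T-t)\,b(s,\xi(s)),\qquad(\xi,\lambda)(0)=(x,0),$$

and define

$$J(t,x,z;b,Z):=\big(\lambda(1)+\varphi(\xi(1))-z\big)\vee\max_{(s,p)\in Z}g(\xi(s),p).$$

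A process $\omega$ and a duration $S>0$ generate the pair

$$b_{\omega,S}(s,x):=\hat f(x,\omega(sS)),\qquad Z_{\omega,S}:=\{(s,\mathbf y_\omega(sS)):0\le s\le1\}.$$

For $t<T$, a change of time in (1.3) gives

$$w^\varepsilon(t,x,y,z)=\min_{\mathbf y_\omega(0)=y}J(t,x,z;b_{\omega,S},Z_{\omega,S}),\qquad S=\frac{T-t}\varepsilon.\tag{2.2}$$

**Lemma 2.2.** *Let $(t_n,x_n,z_n)\to(t,x,z)$, $\|b_n-b\|_*\to0$ and $e(Z_n,Z)\to0$. Then*

$$\limsup_nJ(t_n,x_n,z_n;b_n,Z_n)\le J(t,x,z;b,Z).$$

*If $Z_n\to Z$ in the Hausdorff distance, the sequence converges to $J(t,x,z;b,Z)$.*

*Proof.* Approximating $\xi$ uniformly by step functions, we get $\int_0^s(b_n-b)(u,\xi(u))\,du\to0$ uniformly in $s$. By Gronwall's lemma, $(\xi_n,\lambda_n)\to(\xi,\lambda)$ uniformly. Both claims follow, since $\varphi$ and $g$ are Lipschitz. □

## 3. Characterization of the limit

### 3.1. The limit control problem. Main result

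A process $\omega$ is a *regime* if it has the following two properties.

**(R1)** For every $x$, the mean $\bar f_\omega(x):=\lim_{r\to\infty}\frac1r\int_0^r\hat f(x,\omega)$ exists.

**(R2)** For every $\eta>0$, the last time $r'\le r$ such that $|\mathbf y_\omega(r')-\mathbf y_\omega(0)|\le\eta$ satisfies $r'/r\to1$ as $r\to\infty$.

Periodic processes are regimes. We denote by $\Gamma_\omega$ the closure of $\mathbf y_\omega([0,\infty))$.

A compact set $P\subset Y$ is a *passage from $p$ to $p'$* if, for every $\eta>0$, some arc starts within $\eta$ of $p$, ends within $\eta$ of $p'$, and stays within $\eta$ of $P$.

An *itinerary* $I$ from $y$ consists of times $0=s_0<\dots<s_m=1$, regimes $\omega_1,\dots,\omega_m$ starting at points $p_1,\dots,p_m$, and passages $P_i$ from $p_{i-1}$ to $p_i$, where $p_0=y$. It generates the pair

$$b_I(s,\cdot):=\bar f_{\omega_i}\ \text{ for } s\in(s_{i-1},s_i),\qquad Z_I:=\bigcup_{i=1}^m\big(\{s_{i-1}\}\times P_i\big)\cup\big([s_{i-1},s_i]\times\Gamma_{\omega_i}\big).$$

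Thus a passage takes no time and has no running cost, but the obstacle is evaluated along it. For $t<T$, we define

$$W(t,x,y,z):=\inf\big\{J(t,x,z;b_I,Z_I)\ \big|\ I\text{ is an itinerary from }y\big\}.\tag{3.1}$$

**Theorem 3.1.** *Assume* **(A1)**–**(A3)**. *Then $W$ is continuous, and $w^\varepsilon\to W$ locally uniformly on $[0,T)\times\mathbb R^d\times Y\times\mathbb R$ as $\varepsilon\to0$.*

In the model case, the auxiliary function of the oscillating problem is $w^\varepsilon(t,x,x/\varepsilon,z)$. Its difference with $W(t,x,x/\varepsilon,z)$ therefore tends to zero locally uniformly.

### 3.2. Proof of the main result

We first show that an itinerary can be followed at every large scale. The number of junctions does not depend on the scale, so **(A3)** is used only a bounded number of times.

**Lemma 3.2.** *Assume* **(A1)**–**(A3)**. *Let $I$ be an itinerary from $y$, and let $y_n\to y$ in $Y$ and $S_n\to\infty$. There are processes $\omega^n$ starting at $y_n$ such that*

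$$\|b_{\omega^n,S_n}-b_I\|_*\to0,\qquad e(Z_{\omega^n,S_n},Z_I)\to0.$$

*Proof.* By a *broken process* we mean a concatenation of finitely many arcs and a final process, with jumps allowed at the junctions. A discrepancy between the prescribed initial point and the start of the first piece counts as a jump.

For each $j\ge1$ and $\delta>0$ there is $\eta_j(\delta)>0$ such that a broken process with $j$ jumps of size at most $\eta_j(\delta)$ is $\delta$-close to a process with the prescribed initial point. For $j=1$ this is **(A3)**. For $j>1$, take $\eta_j(\delta)=\min(\eta(\delta/2),\eta_{j-1}(\delta/2))$. By **(A3)**, we can remove the last jump by replacing the final process with a $\delta/2$-close one. The induction hypothesis then applies.

Fix $\delta>0$ and set $\eta=\min(\delta,\eta_{2m}(\delta)/2)$. For each $i$, choose an arc $\gamma_i$ as in the definition of $P_i$, with this $\eta$. Concatenate

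$$\gamma_1,\ \omega_1,\ \gamma_2,\ \omega_2,\ \dots,\ \gamma_m,\ \omega_m.$$

For $i<m$, stop $\omega_i$ at the last time $r\le(s_i-s_{i-1})S_n$, counted from its own start, at which it is within $\eta$ of $p_i$. For large $n$, this is a broken process from $y_n$ with $2m$ jumps of size at most $2\eta$.

Now divide time by $S_n$. The durations of the arcs $\gamma_i$ do not depend on $n$. By **(R2)**, the interval occupied by $\gamma_i$ shrinks to $s_{i-1}$, and the part of $[0,1]$ occupied by $\omega_i$ tends to $[s_{i-1},s_i]$. Using **(R1)**, we see that the pair $(b'_n,Z'_n)$ generated by the broken process satisfies

$$\|b'_n-b_I\|_*\to0,\qquad\limsup_ne(Z'_n,Z_I)\le\delta.$$

Replace the broken process by a $\delta$-close process from $y_n$. The upper limits of the two quantities in the statement are then at most $2\delta$. A diagonal argument in $\delta$ concludes the proof. □

Conversely, any limit of long processes can be approximated by itineraries.

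**Lemma 3.3.** *Assume* **(A1)**–**(A2)**. *Let $S_n\to\infty$, and let $\omega^n$ be processes with $\mathbf y_{\omega^n}(0)\to y$. Suppose that $b_{\omega^n,S_n}\to b$ in $\mathcal B$ and that $Z_{\omega^n,S_n}\to Z$ in the Hausdorff distance. Then, for every $\delta>0$, there is an itinerary $I$ from $y$ with $\|b_I-b\|_*\le\delta$ and $e(Z_I,Z)\le\delta$.*

*Proof.* *Step 1: an invariant measure.* Let $\nu_n$ be the image of the Lebesgue measure on $[0,1]$ under $s\mapsto(s,\sigma_{sS_n}\omega^n)$. Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$ on $[0,1]\times\Omega$, whose first marginal is the Lebesgue measure. Applying $\sigma_1$ to $\sigma_{sS_n}\omega^n$ amounts to shifting $s$ by $1/S_n$. Hence $\nu$ is invariant under $(s,\omega)\mapsto(s,\sigma_1\omega)$.

For fixed $r\ge0$, the function $\operatorname{dist}((s,\mathbf y_\omega(r)),Z)$ is continuous. Its $\nu_n$-integral tends to zero, because $(s+r/S_n,\mathbf y_{\omega^n}(sS_n+r))\in Z_{\omega^n,S_n}$ whenever $s+r/S_n\le1$. Letting $r$ range over the rationals, we get

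$$\{s\}\times\Gamma_\omega\subset Z\qquad\text{for $\nu$-a.e. }(s,\omega).\tag{3.2}$$

The function $\phi_x(\omega):=\int_0^1\hat f(x,\omega(r))\,dr$ is also continuous. Its $\nu_n$-integral over $[0,s]\times\Omega$ differs from $\int_0^sb_{\omega^n,S_n}(u,x)\,du$ by at most $2M/S_n$. Since $\nu(\{s\}\times\Omega)=0$, it follows that

$$\int_0^sb(u,x)\,du=\int_{[0,s]\times\Omega}\phi_x\,d\nu.$$

*Step 2: almost every process is a regime.* Birkhoff's ergodic theorem, applied to $\phi_x$ for rational $x$, gives **(R1)** for $\nu$-a.e. $(s,\omega)$. The Lipschitz bound extends it to all $x$. The set $[0,s]\times\Omega$ is invariant, so the same theorem gives

$$\int_0^sb(u,x)\,du=\int_{[0,s]\times\Omega}\bar f_\omega(x)\,d\nu.\tag{3.3}$$

Let $U$ belong to a countable base of open sets of $Y$. The set $\{j\in\mathbb N:\mathbf y_\omega(j)\in U\}$ has a density $\nu$-a.e. On the invariant set where this density vanishes, the integral of $1_U(\mathbf y_\omega(0))$ is zero. The density is therefore positive a.e. on $\{\mathbf y_\omega(0)\in U\}$. In a set of integers with positive density, the last element before $r$ is $r-o(r)$. This proves **(R2)** almost everywhere.

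*Step 3: choice of the regimes.* Let $s_i=i/m$. Draw $(u_i,\omega_i)$, $1\le i\le m$, independently, with the law of $\nu$ conditioned on $(s_{i-1},s_i)\times\Omega$. Almost surely, each $\omega_i$ is a regime and $(u_i,\omega_i)$ satisfies (3.2). Put $b^m=\bar f_{\omega_i}$ on $(s_{i-1},s_i)$.

By (3.3) and independence, the vector $\int_0^{s_j}(b^m-b)(u,x)\,du$ has mean zero and second moment at most $M^2/m$. Replacing $s_j$ by any $s\in[s_j,s_{j+1}]$ changes it by at most $2M/m$. Thus the primitives of $b^m-b$ tend to zero in probability at each $(s,x)$. They are uniformly bounded and equi-Lipschitz, so $\|b^m-b\|_*\to0$ in probability. We fix $m\ge1/\delta$ and an outcome with the above almost sure properties and with $\|b^m-b\|_*\le\delta$.

*Step 4: choice of the passages.* Let $p_i=\mathbf y_{\omega_i}(0)$. Since $(u_i,p_i)\in Z$, there are $u_{i,n}\to u_i$ with $\mathbf y_{\omega^n}(u_{i,n}S_n)\to p_i$. Set $u_0=u_{0,n}=0$ and $p_0=y$. For large $n$, the times $u_{i,n}$ increase with $i$. Along a subsequence, each compact set $\mathbf y_{\omega^n}([u_{i-1,n}S_n,u_{i,n}S_n])$ has a Hausdorff limit $P_i$. This limit is a passage from $p_{i-1}$ to $p_i$.

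We have obtained an itinerary $I$ with $b_I=b^m$. Every $p\in P_i$ satisfies $(s,p)\in Z$ for some $s\in[u_{i-1},u_i]$, and then $|s-s_{i-1}|\le1/m$. Together with (3.2), this gives $e(Z_I,Z)\le1/m\le\delta$. □

*Proof of Theorem 3.1.* Let $\varepsilon_n\to0$ and $(t_n,x_n,y_n,z_n)\to(t,x,y,z)$ with $t<T$. Set $w_n=w^{\varepsilon_n}(t_n,x_n,y_n,z_n)$ and $S_n=(T-t_n)/\varepsilon_n$. By (2.2) and Lemmas 2.2 and 3.2,

$$\limsup_nw_n\le W(t,x,y,z).$$

For the other inequality, let $\omega^n$ be optimal in (2.2). Pass to a subsequence along which $w_n$ tends to its lower limit and the generated pairs converge to some $(b,Z)$. By Lemma 2.2, this lower limit is $J(t,x,z;b,Z)$. Lemma 3.3 with $\delta\to0$, followed by Lemma 2.2, gives $W(t,x,y,z)\le J(t,x,z;b,Z)$.

Hence $w_n\to W(t,x,y,z)$ for all such sequences. This implies both the continuity of $W$ and the locally uniform convergence. □

### 3.3. Consequences for the constrained value function

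Let $\vartheta^\varepsilon_c$ be the value (1.2) for the constraint $g\le c$. Since the infimum in (1.3) is attained, we have, as in [1, Thm. 3.1],

$$w^\varepsilon(t,x,y,z)\le c\iff\vartheta^\varepsilon_c(t,x,y)\le z+c.\tag{3.4}$$

Define $\zeta_c(t,x,y):=\inf\{z:W(t,x,y,z)\le c\}$ and $\bar\vartheta_c:=\zeta_c+c$. These functions take values in $(-\infty,+\infty]$.

**Corollary 3.4.** *Assume* **(A1)**–**(A3)**, *and let $\mu$ be a $\sigma$-finite Borel measure on $[0,T)\times\mathbb R^d\times Y$. For every $c$ outside a countable set, which may depend on $\mu$, we have $\vartheta^\varepsilon_c\to\bar\vartheta_c$ $\mu$-almost everywhere.*

*Proof.* If $\vartheta^\varepsilon_c\le z+c$ along a sequence $\varepsilon\to0$, then $W\le c$ by (3.4) and Theorem 3.1. If $W\le c'<c$, then $\vartheta^\varepsilon_c\le z+c$ for all small $\varepsilon$. Therefore

$$\zeta_c+c\le\liminf_{\varepsilon\to0}\vartheta^\varepsilon_c\le\limsup_{\varepsilon\to0}\vartheta^\varepsilon_c\le\lim_{c'\uparrow c}\zeta_{c'}+c.$$

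Each $\zeta_c$ is lower semicontinuous, and we may replace $\mu$ by an equivalent finite measure. The function $c\mapsto\int\arctan\zeta_c\,d\mu$ is nonincreasing, hence continuous outside a countable set. At each point of continuity, the two bounds above agree $\mu$-a.e. □

In particular, take $f=0$, $\varphi=0$, $T-t=1$ and a Dirac mass $\mu$. Under **(A1)**–**(A3)**, the state-constrained long-run average problem then has a limit value at all but countably many levels.

### 3.4. A particular case: data independent of the slow variable

Suppose that $f$, $\ell$ and $g$ do not depend on $x$. For $(v,l)\in\mathbb R^{d+1}$, let $\mathcal L(y;v,l)$ be the infimum of $\max_{(s,p)\in Z_I}g(p)$ over the itineraries from $y$ with $\int_0^1b_I=(v,l)$. Then (3.1) reads

$$W(t,x,y,z)=\inf_{v,l}\ \mathcal L(y;v,l)\vee\Big(\varphi\big(x+(T-t)v\big)+(T-t)l-z\Big).$$

This has the form of the Hopf-Lax formula of [7] for Hamiltonians depending on the unknown. However, the set of mean velocities available at a given level need not be convex.

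**Remark 3.5.** Let $N=d=2$, $F=a\in[0,1]^2$, $f=(\sin^2\pi y_1,\sin^2\pi y_2)$ and $\ell=0$. Let $g$ be the distance to $([0,\frac12]\times\{0\})\cup(\{0\}\times[0,\frac12])$. The fast coordinates are nondecreasing, so a trajectory from $0$ along which $g$ is small keeps one of them small at all times. It can also stop anywhere on either segment. Hence

$$\bar\vartheta_0(t,x,0)=\min\{\varphi(x+(T-t)v):v\in[0,1]^2,\ v_1v_2=0\}.$$

For $\varphi(x)=-\min(x_1,x_2)$, the value at $x=0$ is $0$. Applying the formula successively on the two halves of $[t,T]$ gives $-(T-t)/2$. The limit thus satisfies no dynamic programming principle in the slow variable alone.

## 4. Rate of convergence for controllable fast dynamics

We now strengthen the assumption on the dynamics.

**(A4)** $Y=\mathbb T^N$, and there is $\rho>0$ such that $\bar B(0,\rho)\subset\operatorname{co}F(y,\mathcal A)$ for all $y$.

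By Filippov's selection lemma, every path with speed at most $\rho$ is then a trajectory. By Lemma 2.1, **(A3)** holds.

**Theorem 4.1.** *Assume* **(A1)**, **(A2)** *and* **(A4)**. *Let $k\ge1$ be an integer, and suppose that $\|g(x,\cdot)\|_{W^{k,\infty}}\le L$ for all $x$. There is $C=C(T,d,N,k,L,M,\rho)$ such that the following estimates hold for $0<\varepsilon\le1$, $t<T$ and all $(x,y,z)$.*

*(i) In general, $|w^\varepsilon-W|\le C\varepsilon^{k/(2k+N-1)}$.*

*(ii) If $f$, $\ell$ and $g$ do not depend on $x$, then $|w^\varepsilon-W|\le C\varepsilon^{k/(k+N-1)}$.*

*For $N\ge2$, both estimates are optimal. More precisely, in each case and for every small $\varepsilon$, there are data satisfying the assumptions with constants independent of $\varepsilon$, for which $w^\varepsilon-W$ is, at some point, at least a fixed positive multiple of the stated power of $\varepsilon$.*

Optimality is proved in Section 5.2. The upper bounds rest on two lemmas. The first says that a small increase of the level bounds the length of the paths needed inside a sublevel set. It is proved in Appendix A.

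**Lemma 4.2.** *Let $\|u\|_{W^{k,\infty}(\mathbb T^N)}\le L$, $c\in\mathbb R$, and let $1/h$ be a positive integer. There is a closed set $E$ with*

$$\{u\le c\}\subset E\subset\{u\le c+Ch^k\},$$

*such that any two points of a connected component of $E$ are joined in $E$ by a path of length at most $Ch^{1-N}$. Here $C=C(N,k,L)$.*

The second is a version of the curve-cutting argument of [8, 18]. We use the Hobby-Rice theorem [13]: given $n$ integrable real functions on an interval, one can divide it into at most $n+1$ consecutive subintervals so that the odd-numbered ones carry exactly half of the integral of each function.

**Lemma 4.3.** *Let $E\subset\mathbb T^N$ be closed. Suppose that any two points of a component of $E$ are joined by an arc in $E$ of duration $D$. Fix $x$, and let $S,S'\ge D$ with $S'/S\in2^{\mathbb Z}$. For every arc in $E$ of duration $S$, there is an arc in $E$ of duration $S'$ with the same endpoints, such that the time averages of $\hat f(x,\cdot)$ along the two arcs differ by at most $C(d)MD/\min(S,S')$.*

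*Proof.* At first we keep only the initial point. All the arcs below lie in its component of $E$.

To double an arc of duration $R$, follow it, return to its initial point in time $D$, follow it again, and stop at time $2R$. The integral of $\hat f(x,\cdot)$ is doubled, up to an error of at most $2MD$.

To halve an arc of duration $2R$, apply the Hobby-Rice theorem to the constant $1$ and the $d+1$ components of $\hat f(x,\cdot)$ along it. We get at most $d+3$ subarcs of total duration $R$ which carry half of the integral. Starting from the initial point, join them by arcs of duration $D$, and stop at time $R$. The integral is halved, up to an error of at most $2(d+3)MD$.

Each operation between the durations $R$ and $2R$ thus changes the average by at most $C(d)MD/R$. In going from $S$ to $S'$, these bounds form a geometric series. Finally, we replace the last $D$ units of time by an arc leading to the prescribed final point. This changes the average by at most $2MD/S'$. □

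*Proof of the estimates in Theorem 4.1.* Fix positive integers $m$ and $1/h$. By **(A4)**, the sets given by Lemma 4.2 satisfy the hypothesis of Lemma 4.3 with $D=Ch^{1-N}$. Let $\varepsilon_1,\varepsilon_2\le\varepsilon$ with $\varepsilon_1/\varepsilon_2\in2^{\mathbb Z}$. We claim that

$$w^{\varepsilon_2}\le w^{\varepsilon_1}+C\big(h^k+m\varepsilon D+1/m\big),\tag{4.1}$$

and that the term $1/m$ can be omitted in case (ii).

Suppose first that $T-t\le m\varepsilon D$. Since the fast variable can stay at rest, both values are within $C(T-t)$ of $(\varphi(x)-z)\vee g(x,y)$. So (4.1) holds.

Otherwise, divide $[t,T]$ into $m$ blocks of length $\Delta=(T-t)/m>\varepsilon D$. Take an optimal trajectory for $c:=w^{\varepsilon_1}(t,x,y,z)$, and let $x_i$ be its slow state at the start of block $i$. During this block, its fast state lies in $\{g(x_i,\cdot)\le c+LM\Delta\}$. By Lemma 4.2, this set is contained in a set $E_i$ to which Lemma 4.3 applies, with

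$$g(x_i,\cdot)\le c+LM\Delta+Ch^k\qquad\text{on }E_i.\tag{4.2}$$

Apply Lemma 4.3 in $E_i$, with $x=x_i$, $S=\Delta/\varepsilon_1$ and $S'=\Delta/\varepsilon_2$. The new arcs have the same endpoints as the old ones. Their concatenation therefore defines a trajectory of (1.1) at scale $\varepsilon_2$.

Let $e_i$ be the distance between the pairs (slow state, accumulated running cost) of the two trajectories after $i$ blocks. On each block, compare both increments with the corresponding averages of $\hat f$ at the frozen slow state. This gives $e_0=0$ and

$$e_{i+1}\le(1+L\Delta)e_i+2LM\Delta^2+C\varepsilon D.$$

Hence $e_i\le C(1/m+m\varepsilon D)$ for $i\le m$. Together with (4.2) and the Lipschitz continuity of $\varphi$ and $g$, this proves (4.1). In case (ii), freezing the slow state produces no error. The terms containing $L$ in (4.2) and in the recursion disappear, and so does $1/m$.

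Apply (4.1) to $\varepsilon$ and $2^{-j}\varepsilon$, in both orders, and let $j\to\infty$. By Theorem 3.1,

$$|w^\varepsilon-W|\le C\big(h^k+m\varepsilon h^{1-N}+1/m\big),$$

without the last term in case (ii). For (i), take $1/h=\lceil\varepsilon^{-1/(2k+N-1)}\rceil$ and $m=h^{-k}$. For (ii), take $1/h=\lceil\varepsilon^{-1/(k+N-1)}\rceil$ and $m=1$. □

## 5. Examples

In this section $Y=\mathbb T^N$, $T=1$ and $t=0$.

### 5.1. The constrained value may have no limit

Let $N=d=2$, $f=F=a\in\bar B(0,1)$, $\ell=0$ and $\varphi(x)=-x_1$. Define $\Xi:(0,1)\to\mathbb R$, symmetric about $1/2$, by affine interpolation of the values

$$\Xi(1/2)=0,\qquad\Xi(2^{-j})=(-1)^jj!\quad(j\ge2).$$

Consider the strip $\mathcal S=\{0<y_2<1,\ |y_1-\Xi(y_2)|\le1/4\}\subset\mathbb R^2$. We constrain the fast variable to the union of the projection of $\mathcal S$ on $\mathbb T^2$ and the circle $\{y_2=0\}$. This set is closed and has area $1/2$.

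**Proposition 5.1.** *For these data, every $x$ and every $y\in\mathcal S$,*

$$\liminf_{\varepsilon\to0}\vartheta^\varepsilon(0,x,y)=-x_1-1,\qquad\limsup_{\varepsilon\to0}\vartheta^\varepsilon(0,x,y)=-x_1.$$

*Proof.* The lift of an admissible trajectory stays in $\mathcal S$ as long as $0<y_2<1$, by continuity of $y_1-\Xi(y_2)$. It cannot reach $y_2\in\{0,1\}$ in finite time, because $\Xi$ is unbounded near both ends.

Let $X(S)\in[0,S]$ be the largest increase of $y_1$ in fast time $S$. Then $\vartheta^\varepsilon=-x_1-\varepsilon X(1/\varepsilon)$. For even $j$, following the graph of $\Xi$ leads to $(j!,2^{-j})$ in time $j!\,(1+o(1))$. Hence $\limsup X(S)/S=1$.

For large odd $j$, the heights $2^{-j}$ and $1-2^{-j}$ cannot be reached in time $j!/2$. Between these heights, $\Xi\le(j-1)!$. Thus $X(j!/2)\le(j-1)!+O(1)$, and $\liminf X(S)/S=0$. □

The exceptional levels in Corollary 3.4 can therefore occur. Yet, like every closed set, this constraint is the zero set of a nonnegative $C^\infty$ function $g$. For such a $g$, Theorem 4.1 shows that $w^\varepsilon$ converges at the rate $\varepsilon^\gamma$ for every $\gamma<1$.

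### 5.2. Optimality of the rates

Let $N\ge2$, $F=a\in\bar B(0,1)$, $\varphi=0$ and $z=0$. We first build a long corridor with low walls.

Let $h=1/(2n)$ with $n\ge12$ an integer. Let $\Sigma$ be a simple path along the edges of $h\mathbb Z^N$ in $[0,\frac12]^N$ which starts at $0$ and visits all the lattice points of this cube. We choose the usual back-and-forth order, which exhausts each layer $\{y_1=jh\}$ before entering the next. The endpoint $q$ of $\Sigma$ satisfies $q_1=1/2$.

Mollify the indicator function of $\{h/8\le\operatorname{dist}(\cdot,\Sigma)\le3h/8\}$ with a standard kernel of radius $h/10$, and multiply the result by $h^k$. We obtain a smooth function $g_h\ge0$, supported within $h/2$ of $\Sigma$, such that

$$g_h=0\text{ on }\Sigma,\qquad g_h=h^k\text{ on }\{\operatorname{dist}(\cdot,\Sigma)=h/4\},\qquad\|g_h\|_{W^{k,\infty}}\le C(N,k).$$

We regard it as a function on $\mathbb T^N$.

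**Lemma 5.2.** *A trajectory from $0$ along which $g_h<h^k$ stays within $h/4$ of $\Sigma$. Each of its crossings of the slab $\{1/6\le y_1\le1/3\}$ takes a fast time of at least $c_0h^{1-N}$, where $c_0=c_0(N)>0$.*

*Proof.* The first claim follows by continuity. For the second, let $\Pi$ act on each coordinate by the continuous function which equals $jh$ on $[jh-h/4,jh+h/4]$, $j\in\mathbb Z$, and is affine in between. The map $\Pi$ is $2$-Lipschitz and moves each coordinate by at most $h/4$. It sends the $h/4$-neighbourhood of any lattice edge into that edge.

The image of the trajectory under $\Pi$ thus moves in $\Sigma$ with speed at most $2$. During a crossing, it runs through at least $1/(6h)-2\ge1/(12h)$ complete layers. The part of $\Sigma$ in each layer has length $h((n+1)^{N-1}-1)\ge2^{1-N}h^{2-N}$. The claim follows. □

Set $\psi(y)=\sin^2(\pi y_1)$. Then $\psi(0)=0$, $\psi(q)=1$, and $1/4\le\psi\le3/4$ in the slab. Below, $w^\varepsilon$ and $W$ are evaluated at $x=0$, $y=0$.

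*Optimality in Theorem 4.1(ii).* Take $f=F$, $g=g_h$ and $\ell=1-\psi$. The itinerary which passes along $\Sigma$ and then rests at $q$ has zero cost, and $g$ vanishes along it. Since $g\ge0$, we get $W=0$.

At scale $\varepsilon$, a trajectory either has $\max g\ge h^k$ or satisfies Lemma 5.2. In the latter case, $\ell\ge1/4$ until $y_1$ reaches $1/3$. Hence

$$w^\varepsilon\ge\min\Big(h^k,\ \tfrac14,\ \tfrac14c_0\,\varepsilon h^{1-N}\Big).$$

Taking $h$ comparable to $\varepsilon^{1/(k+N-1)}$ gives $w^\varepsilon-W\ge c\,\varepsilon^{k/(k+N-1)}$. □

*Optimality in Theorem 4.1(i).* Take $d=1$, $f=1$, $\ell=\psi(1-\psi)$ and

$$g(x,y)=g_h(y)+\kappa^+(x)\psi(y)+\kappa^-(x)\big(1-\psi(y)\big),\qquad\kappa(x)=h^k\sin(x/h^k),$$

where $\kappa^\pm=\max(\pm\kappa,0)$. These data satisfy the assumptions uniformly in $h$. Consider the itinerary which rests at $0$ while $\kappa>0$, rests at $q$ while $\kappa<0$, and passes along $\Sigma$ when $\kappa$ changes sign. It has zero cost and $g$ vanishes along it, so again $W=0$.

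Suppose that $\max g<h^k/4$ along a trajectory at scale $\varepsilon$. Then Lemma 5.2 applies. Moreover, $\psi<1/4$ at each maximum of $\kappa$, and $\psi>3/4$ at each minimum. The trajectory therefore crosses the slab at least $1/(\pi h^k)-2$ times. Since $\ell\ge3/16$ in the slab,

$$w^\varepsilon\ge\min\big(h^k/4,\ c\,\varepsilon h^{1-N-k}\big).$$

Taking $h$ comparable to $\varepsilon^{1/(2k+N-1)}$ gives $w^\varepsilon-W\ge c\,\varepsilon^{k/(2k+N-1)}$. This completes the proof of Theorem 4.1. □

**Remark 5.3.** For $N\ge2$, the exponent in (ii) cannot be increased even for fixed data. For $j\ge2$, put $r_j=4^{-j}$, $h_j=4^{-j^2}$ and $p_j=(2r_j,0,\dots,0)$. Viewing $g_h$ as a compactly supported function on $\mathbb R^N$, set

$$g(y)=\sum_jr_j^k\,g_{h_j}\big((y-p_j)/r_j\big).$$

The supports are disjoint, so $g$ defines an element of $W^{k,\infty}(\mathbb T^N)$. Let $\ell$ be the distance to the set of final points of the rescaled corridors. Then $W=0$ at $y=p_j$. In corridor $j$, we have $\ell\ge r_j/6$ until the rescaled slab has been crossed. For $\varepsilon_j=h_j^{k+N-1}$, the first argument above gives, at $y=p_j$,

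$$w^{\varepsilon_j}-W\ge c\min(r_j^k,r_j^2)\,h_j^k=\varepsilon_j^{\,k/(k+N-1)+o(1)}.$$

### 5.3. There is no rate under (A1)–(A3) alone

Let $N=2$, $F\equiv(1,\beta)$, $g(y)=\sin^2\pi y_1+\sin^2\pi y_2$, and let $f$, $\ell$, $\varphi$ vanish. At $y=0$, $z=0$, the value $w^\varepsilon$ is the maximum of $g(r,\beta r)$ over $0\le r\le1/\varepsilon$. If $\beta$ is irrational, the orbit is dense and $W=2$. If $\beta$ is a reduced fraction with even denominator, the orbit is closed and misses $(\frac12,\frac12)$, so $\sup_\varepsilon w^\varepsilon<2$.

Let $\varrho(\varepsilon)\to0$ be any prescribed rate. For each $n$, the set of $\beta$ such that $2-w^\varepsilon>\varrho(\varepsilon)$ for some $\varepsilon<1/n$ is open. It contains all the above fractions, so it is dense. By Baire's theorem, some irrational $\beta$ belongs to all these sets. For this $\beta$, we have $W-w^\varepsilon>\varrho(\varepsilon)$ along a sequence $\varepsilon\to0$.

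## Appendix A. Short paths in enlarged sublevel sets

We prove Lemma 4.2. We use the following consequence of the uniform bounds for semialgebraic sets in [20, Chap. 4]. There is $C_0=C_0(N,k)$ such that, for every polynomial $P$ of degree less than $k$, the set $\{P\le0\}\cap[0,1]^N$ has at most $C_0$ connected components. Moreover, any two points of one component are joined within it by a path of length at most $C_0$.

*Proof of Lemma 4.2.* Divide $[0,1]^N$ into $h^{-N}$ closed cubes $Q$ of side $h$. By Taylor's formula, there are polynomials $P_Q$ of degree less than $k$ with $|u-P_Q|\le C_1h^k$ on $Q$, where $C_1=C_1(N,k,L)$. Set

$$E_Q:=\{y\in Q:P_Q(y)\le c+C_1h^k\},$$

and let $E$ be the projection on $\mathbb T^N$ of the union of the sets $E_Q$. Then $E$ is closed, and

$$\{u\le c\}\subset E\subset\{u\le c+2C_1h^k\}.$$

Rescaling each cube shows that $E$ is the union of at most $C_0h^{-N}$ compact connected pieces. Within each piece, any two points are joined by a path of length at most $C_0h$. Two points of the same component of $E$ are linked by a chain of distinct pieces, each of which meets the next. They are therefore joined in $E$ by a path of length at most $C_0^2h^{1-N}$. □
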